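# A Single-Shift Privacy Proof for Proactive Fault-Tolerant Aggregation in Smart Metering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The aggregation protocol of Won, Ma, Yau, and Rao tolerates failures of smart meters by buffering future ciphertexts. Its main theorem states that the noisy sum and the noisy individual readings which the aggregator can extract in a time slot are together 2ε-differentially private. The published proof treats them as N + 1 queries and combines these by two composition theorems. We give a self-contained proof by one change of variables: a change in one reading is cancelled exactly by shifting two Laplace variables. It uses no composition theorem and no separate treatment of failures, and it also gives the protocol's guarantee under individual sensitivity. If the encryption pads are independent and uniform and the partner graph of the honest meters is connected, the same shift proves both bounds for all the ciphertexts of the slot.**

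## I. Introduction and Related Work

Demand response needs the total consumption of a group of households, but the readings that make up this total reveal what people do at home. Private aggregation protocols aim to deliver the total while giving each reading *differential privacy* (DP) [5]. They must also keep working when some meters fail to report.

Ács and Castelluccia [1] divide Laplace noise among the meters, hide the reports under cancelling masks, and repair failures by further communication. Chan, Shi, and Song [3] prepare for failures in advance by reporting along a binary tree. Won, Ma, Yau, and Rao [11] instead let each meter deposit a *future ciphertext*, which replaces its report if the report is lost. An aggregator that holds both can subtract one from the other. It therefore learns a noisy reading of each meter (the *sly results*) as well as the noisy sum (the *primary result*).

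Theorem 1 of [11] bounds the privacy loss of these results by 2ε. Its proof applies the Laplace mechanism to the primary result, both with and without failures, and then to each sly result. It joins the sly results by parallel composition and adds the primary result by sequential composition [9]. This is the simplest earlier proof known to us. The work also has a journal version [12], whose full text we have not consulted.

The **main contribution** of this note is to replace these steps by one observation. If a reading rises by $d$, the shared noise falls by $d$, and that meter's own noise rises by $d$, then no result changes. The two shifts cost at most ε each.

- Relative to the proof in [11], we drop both composition theorems, the appeal to the Laplace mechanism, and the distinction between failure cases (Table I). What remains is one substitution in a double integral.
- Relative to the statement in [11], we lose nothing. The same integral covers all failure sets simultaneously, colluding meters, and individual sensitivity.

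TABLE I: Ingredients of the two proofs of Theorem 1.

| Ingredient | [11] | This note |
|---|---|---|
| Gamma shares sum to Laplace noise | Used | Used |
| Source of the factor $e^{\epsilon}$ | Laplace mechanism, on $N+1$ queries | Triangle inequality, on two variables |
| Parallel composition | Used | Not used |
| Sequential composition | Used | Not used |
| Case distinction on failures | Used | Not used |

Our **second contribution** concerns the ciphertexts themselves. The proof in [11] supposes that the aggregator uses them only to compute the primary and sly results. We remove this supposition when the pads are independent and uniform and the partner graph of the honest meters is connected (Theorem 3). The proof of the main theorem does not depend on this extension.

The underlying techniques are known. Shifting noise is how Dwork *et al.* [5] analyze the Laplace mechanism, and the idea has been developed into approximate couplings [2] and randomness alignment [13]. With equal noise scales and no failures, our count of two shifts is the two-level case of the sensitivity bound for tree queries of Hay *et al.* [7]. That cancelling masks on a connected graph reveal only a sum goes back to Chaum [4], and Gupta, Katz, and Chopra [6] prove it for real inputs. Sabater, Bellet, and Ramon [10] spread a change of input along a spanning tree to analyze Gaussian masks, which is close to our use of paths in Theorem 3. What we add is the application of these ideas to future ciphertexts.

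## II. Preliminaries

### A. Differential privacy

**Definition 1.** (ε-differential privacy) *A random output $M(x)$ is ε-DP if, for all neighboring inputs $x,x'$ and all measurable sets $A$,*

$$\Pr[M(x)\in A]\le e^{\epsilon}\,\Pr[M(x')\in A].$$

The bound passes to any function of $M(x)$ by taking preimages of $A$. We may therefore give the aggregator more than it actually receives.

### B. Laplace noise

The distribution $Lap(\lambda)$ has density $f_\lambda(y)=e^{-|y|/\lambda}/(2\lambda)$. By the triangle inequality,

$$f_\lambda(y\pm d)\le e^{|d|/\lambda}f_\lambda(y). \tag{1}$$

### C. Distributed noise generation

A *noise share* is the difference of two independent gamma variables of shape $1/n$ and scale $\lambda$. Shapes add when independent gamma variables of the same scale are summed. A sum of $n$ independent shares is thus the difference of two independent exponential variables of mean $\lambda$, which is $Lap(\lambda)$ [1], [8].

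## III. System Model and Problem Definition

### A. Problem definition

As in the privacy analysis of [11], we consider one time slot, with a fixed set of $N$ meters and one current and one future ciphertext per meter. We omit the time index. Meter $i$ has a reading $x_i\in[0,GS_f]$, where $GS_f>0$ is the global sensitivity. Two inputs $x,x'$ are *neighbors* if they differ only in the reading of one honest meter.

### B. Trust model

The aggregator is honest but curious. A fixed set of meters, possibly empty, colludes with it and hands over its readings, noise, and pads. At least $n$ meters are honest, where $n$ is the parameter of the noise shares. In [11], $n=N$ when there are no colluders, and $n=N-Np_c$ when a fraction $p_c$ colludes. We may assume that colluders add their noise, since the aggregator knows it and can remove it.

### C. Network model

Any set $Z$ of current ciphertexts may be lost. Which messages are lost does not depend on the readings.

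## IV. Protocol Description and Analysis

### A. Secure aggregation with fault tolerance

We recall the protocol of [11]. The *partner graph* has an edge from $i$ to $m$ if meter $i$ chose $m$ as a partner. We regard this graph as fixed and public. The two ends of an edge $e$ share a *pad* $\kappa_e$. The *mask* of meter $i$ is

$$r_i=\sum_{e\text{ leaving }i}\kappa_e-\sum_{e\text{ entering }i}\kappa_e ,$$

so that $\sum_i r_i=0$. Meter $i$ draws a noise share $\hat G_i$ of scale $\lambda$ and its own noise $L_i\sim Lap(\mu_i)$. These $2N$ variables are independent of each other and of the pads, and neither noise nor pads depend on the readings. The current and future ciphertexts are

$$c_i=x_i+\hat G_i+r_i,\qquad \hat c_i=L_i+\hat G_i+r_i \pmod q. \tag{2}$$

Adding $c_i$ for $i\notin Z$ and $\hat c_i$ for $i\in Z$ gives the primary result $P_Z$. The difference $c_i-\hat c_i$ gives the sly result $s_i$:

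$$P_Z=\sum_{i\notin Z}x_i+\sum_{i\in Z}L_i+\sum_{i=1}^N\hat G_i,\qquad s_i=x_i-L_i. \tag{3}$$

Let $R(x)$ consist of $P_Z$ for *every* set $Z$, all the $s_i$, and the colluders' data. We give the aggregator the values (3) as real numbers, without reduction modulo $q$. Whichever meters fail, $R(x)$ contains the $N+1$ results analyzed in [11].

Finally, fix a set $K$ of $n$ honest meters and put $Y=\sum_{i\in K}\hat G_i$. By Sec. II-C, $Y\sim Lap(\lambda)$.

### B. Privacy analysis

**Theorem 1.** (Won *et al.* [11, Theorem 1]) *If $\lambda=\mu_1=\dots=\mu_N=GS_f/\epsilon$, then $R$ is $2\epsilon$-DP.*

*Proof:* Let $x,x'$ be neighbors with $x'_j=x_j+d$. Write $R(x)=F(x,Y,L_j,W)$, where $W$ collects the pads, the $L_i$ with $i\ne j$, and the $\hat G_i$ with $i\notin K$. Then $Y$, $L_j$, and $W$ are independent.

In (3), the variables $x_j$, $Y$, and $L_j$ occur only in the combinations $x_j+Y$, $L_j+Y$, and $x_j-L_j$. They do not occur in the colluders' data. Hence

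$$F(x,y,l,w)=F(x',\,y-d,\,l+d,\,w). \tag{4}$$

Using (4), translating the variables of integration, and applying (1), we obtain

$$\begin{aligned}
\Pr[R(x)\in A]&=\mathbb E_W\iint \mathbf 1_A\big(F(x',y,l,W)\big)\,f_\lambda(y+d)\,f_{\mu_j}(l-d)\,dy\,dl\\
&\le e^{|d|/\lambda+|d|/\mu_j}\,\Pr[R(x')\in A].
\end{aligned}\tag{5}$$

Since $|d|\le GS_f$, the exponent is at most $2\epsilon$. ■

The proof does not need the results to have independent noise. It therefore also covers a current ciphertext $c_z$ that arrives after $\hat c_z$ has been used in its place, in which case $L_z$ occurs in both $P_Z$ and $s_z$.

### C. Individual sensitivity

**Definition 2.** (Individual sensitivity) *The individual sensitivity of meter $i$ is a bound $S_i\in(0,GS_f]$, fixed in advance, such that all its possible readings lie in $[0,S_i]$.*

**Theorem 2.** (Won *et al.* [11, Theorem 2]) *Let $0<\alpha<\epsilon$. If $\lambda=GS_f/\alpha$ and $\mu_i=S_i/(\epsilon-\alpha)$ for all $i$, then $R$ is $\epsilon$-DP.*

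*Proof:* Inequality (5) was derived for arbitrary scales. Here $|d|\le S_j\le GS_f$, so its exponent is at most $\alpha+(\epsilon-\alpha)=\epsilon$. ■

### D. Privacy of all the ciphertexts

So far the distribution of the pads has played no role, because they cancel in (3). A statement about the ciphertexts needs an assumption on them. We call the pads *ideal* if they are independent and uniform on $\mathbb R/q\mathbb Z$. This idealizes the pseudorandom generator and the secure key exchange of [11].

Let $V(x)$ consist of all $2N$ ciphertexts (2) and the colluders' data.

**Theorem 3.** *Suppose that the pads are ideal and that the partner graph restricted to the honest meters is connected, ignoring directions. Then $V$ is $2\epsilon$-DP in the setting of Theorem 1 and $\epsilon$-DP in the setting of Theorem 2.*

*Proof:* Let $j$, $d$, and $W$ be as in the proof of Theorem 1. We use the pads to move all of $Y$ to meter $j$.

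For each $i\in K$, fix a path of honest meters from $i$ to $j$. Add $\hat G_i$ to the pad of every edge that the path traverses forwards, and subtract it from the pad of every edge traversed backwards. This adds $\hat G_i$ to the mask of $i$, subtracts it from the mask of $j$, and changes no other mask. Doing so for all $i\in K$ gives pads $\tilde\kappa$ with masks

$$\tilde r_i=r_i+\mathbf 1[i\in K]\,\hat G_i-\mathbf 1[i=j]\,Y.$$

No pad of a colluder has changed. Conditionally on all the noise, $\tilde\kappa$ is a translate of $\kappa$ and so is uniform. Hence $\tilde\kappa$ is independent of the noise. Let $\tilde W$ be $W$ with $\tilde\kappa$ in place of $\kappa$. Then $Y$, $L_j$, and $\tilde W$ are independent.

Put $m_i=\tilde r_i+\mathbf 1[i\notin K]\,\hat G_i$, which is a function of $\tilde W$. Modulo $q$, the ciphertexts (2) are

$$\begin{aligned}
c_j&=(x_j+Y)+m_j, &\qquad \hat c_j&=(L_j+Y)+m_j,\\
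c_i&=x_i+m_i, & \hat c_i&=L_i+m_i\qquad(i\ne j).
\end{aligned}$$

Thus $V(x)$ is a function of $(x,Y,L_j,\tilde W)$ that satisfies (4). The calculation (5) applies with $V,\tilde W$ in place of $R,W$, and its exponent is bounded as before. ■

## V. Evaluation

We check that the short proof loses nothing in the constants, and that the connectivity assumption of Theorem 3 cannot simply be omitted.

**The constants in Theorems 1 and 2 are exact.** Let $n=N$, and take a meter $j$ with $S_j=GS_f$. Let $x_j=0$ and $x'_j=d=GS_f$. Consider the event

$$P_\emptyset\ge\sum_i x'_i\quad\text{and}\quad s_j\ge d.$$

Under $x'$ it says that $Y\ge0$ and $L_j\le0$, which has probability $1/4$. Under $x$ it says that $Y\ge d$ and $L_j\le-d$, which has probability $e^{-d/\lambda-d/\mu_j}/4$. The ratio is $e^{2\epsilon}$ in Theorem 1 and $e^{\epsilon}$ in Theorem 2.

**Theorem 3 needs an assumption on the graph.** Use the scales of Theorem 1, let $q\ge2\,GS_f$, and suppose that every partner of an honest meter $j$ colludes. The aggregator then knows $r_j$, and so learns $x_j+\hat G_j$ modulo $q$. The share $\hat G_j$ has mean zero and variance $2\lambda^2/n$, so Chebyshev's inequality gives

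$$\Pr\big[\,|\hat G_j|\ge GS_f/2\,\big]\le\eta,\qquad\text{where }\eta=\frac{8}{n\epsilon^2}.$$

Consider the event that $x_j+\hat G_j$ is at distance less than $GS_f/2$ from a multiple of $q$. Its probability is at least $1-\eta$ if $x_j=0$, and at most $\eta$ if $x_j=GS_f$. For $n=2000$ and $\epsilon=1$, the ratio is at least $249$, which exceeds $e^2$. Hence $V$ is not $2\epsilon$-DP on this graph, although Theorem 1 still holds for $R$.

## VI. Conclusion

We have derived both privacy theorems of Won *et al.* from one identity: the shift $(x_j,Y,L_j)\mapsto(x_j+d,\,Y-d,\,L_j+d)$ fixes every primary and sly result, whichever meters fail. With ideal pads and a connected graph of honest meters, the same shift protects all the ciphertexts of a slot. Like the original analysis, ours concerns one time slot with real-valued noise. It does not address finite-precision sampling or the re-uploading of future ciphertexts when a meter joins.
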